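# A Non-Elementary Lower Bound for Infinite-Population Rank-Based Natural Gradient Descent on Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Malagò, Matteucci and Pistone proved that, when the fitness lies in the span of the sufficient statistics of an exponential family, natural gradient descent follows the Gibbs distributions to the global minimum. For integer functions of $n$ bits this takes time $O(n)$. We show that no elementary bound survives when the fitness is replaced by rank-based weights, such as those of truncation or tournament selection. We consider tree models, an infinite population and the uniform initial distribution. The dynamics is either the natural gradient flow or its discretization in the expectation parameters, with arbitrary learning rates bounded away from 1. For infinitely many $n$ we construct an integer function in the span of the model, with range at most $n^3$, whose minimizers have probability at most $2^{-\sqrt n}$ up to a time which is a tower of exponentials of height $\Omega(\log n)$. Conversely, on every tree, a tower of height $D+1$ suffices for integer functions of range $D$ in the span.

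**Categories and Subject Descriptors**

G.1.6 [**Mathematics of Computing**]: Optimization; F.2.2 [**Theory of Computation**]: Nonnumerical Algorithms and Problems

**General Terms**

Theory, Algorithms

**Keywords**

Estimation of Distribution Algorithms, Natural Gradient, Rank-Based Selection, Tree Models, Lower Bounds

## 1. INTRODUCTION

An Estimation of Distribution Algorithm (EDA) minimizes a function $f$ by repeatedly fitting a statistical model to the better part of a sample. A common design principle is that the model should contain the interactions of $f$. Malagò, Matteucci and Pistone [9] gave this principle a geometric justification. If $f$ is a non-constant linear combination of the sufficient statistics of an exponential family, then its expected value has no stationary point, and the natural gradient leads from every distribution to the global minimum [9, Theorems 12 and 14].

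EXAMPLE (GIBBS CURVE) From the uniform distribution on $n$ bits, the trajectory found in [9] is $p_t\propto e^{-tf}$. If $f$ is integer-valued, the non-optimal points have total probability at most $2^ne^{-t}$, so time $O(n)$ is enough. If $f$ has polynomial range, the time remains polynomial after rescaling $f$ to $[0,1]$.

Most EDAs use only the ranks of the fitness values. The corresponding natural gradient dynamics is the Information-Geometric Optimization (IGO) flow of Ollivier, Arnold, Auger and Hansen [11]. Its Euler steps in the expectation parameters are smoothed maximum likelihood updates [1, 11]. We ask how much of the example holds for this dynamics, in the favorable case where the model is a tree, contains every interaction of $f$, and is estimated without sampling error.

The closest earlier results are qualitative. The infinite-population Factorized Distribution Algorithm (FDA) [10] converges globally on suitable additively decomposable functions under proportional selection [14] and truncation selection [12]. Its fixed points under tournament selection are studied in [13]. For linear functions and the independence model, convergence is proved in [4, 11]. Monotone improvement of a quantile is proved in [1, 3], and the recent analysis [5] concerns continuous spaces. Exponential lower bounds, such as [2, 7], concern finite samples and univariate models that miss interactions of $f$. Outside this literature, Li, Wei, Chi and Chen [8] use a chain of lengthening plateaus to slow down the ordinary softmax policy gradient. Our construction shares that general idea, with a different mechanism. We know of no earlier non-elementary lower bound for an EDA.

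We show that, from the uniform distribution and with learning rates bounded away from 1, trees of depth $2K+1$ can require a $(K+1)$-fold exponential time. The parameter $K$ can be as large as a constant times $\log n$. The functions have polynomial integer coefficients, and dynamic programming minimizes them in a linear number of operations. The dynamics does reach the optimum in the end, so the delay is invisible to a qualitative convergence analysis.

Section 2 defines the dynamics and Section 3 the functions. Section 4 proves the lower bound (Theorem 9), and Section 5 an upper bound of tower type (Theorem 11). Two preliminary propositions are proved in the appendix.

## 2. STOCHASTIC RELAXATION WITH SELECTION

Fix a tree on $n\ge2$ vertices, with a variable $x_v\in\{0,1\}$ at each vertex. Let $V$ be the span of $1$, the $x_v$, and the products $x_ux_v$ along edges. The $\pm1$ encoding of [9] gives the same space. The model $\mathcal E$ consists of the positive distributions $p$ with $\log p\in V$, and we always assume $f\in V$.

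A *cell* is an event that fixes the variable at one vertex, or the two variables of one edge. We use two standard facts [6]. A distribution in $\mathcal E$ is Markov with respect to the tree, so for any root it is the product of the root marginal and the conditionals of children given parents. For every positive distribution, exactly one member of $\mathcal E$ has the same cell probabilities.

Fix $L\ge2$. A *selection scheme* is a non-increasing function $w:[0,1]\to[0,\infty)$ with
$$\int_0^1w=1,\qquad w(u)\le L(1-u).$$
As in [11], the weight $W(x)$ under $p$ is the average of $w$ over the interval from $p(f<f(x))$ to $p(f\le f(x))$. Thus $Wp$ is the distribution after selection.

DEFINITION 1. *A* step *with scheme $w$ and learning rate $\gamma\in(0,1-1/L]$ maps $p\in\mathcal E$ to the $p'\in\mathcal E$ such that*
$$\mathbb E_{p'}[g]=(1-\gamma)\,\mathbb E_p[g]+\gamma\,\mathbb E_p[Wg]\qquad\text{for all }g\in V.\tag{1}$$
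*Its* length *is $\tau=-\log(1-\gamma)$. A* run *is a sequence of steps from the uniform distribution, of infinite total length, in which $w$ and $\gamma$ may change arbitrarily from step to step.*

We index the distributions $p_t$ of a run by the elapsed length $t$. Statements about $p_t$ refer to these times only. Since $\tau\le L$, reaching time $T$ takes at least $T/L$ steps.

EXAMPLE (SELECTION SCHEMES) Truncation at a quantile $u_0\in(0,1)$ is a scheme for $L\ge1/(u_0(1-u_0))$. Tournaments of size $k\ge2$ have $w(u)=k(1-u)^{k-1}$, a scheme for $L\ge k$. FDA with full replacement and linear ranking weights $1+\alpha(1-2u)$, where $0<\alpha<1$, is also covered: it is (1) with $\gamma=\alpha$ and $w(u)=2(1-u)$.

For a fixed scheme, the IGO flow is
$$\frac{d}{dt}\mathbb E_{p_t}[g]=\mathrm{Cov}_{p_t}(W,g)\qquad\text{for all }g\in V.\tag{2}$$
Replacing $W$ by $-f$ gives the flow of [9]. The vector field in (2) is locally Lipschitz on $\mathcal E$, and from the uniform distribution every cell keeps probability at least $e^{-t}/4$. Hence the solution exists for all $t\ge0$. Runs with constant $\gamma\to0$ are its Euler approximations and converge to it on bounded intervals. Our bounds do not depend on the learning rates, so it suffices to prove them for runs.

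Let $\nu$ be the lower median of $f$ under the current distribution. For a cell $e$, put
$$\varepsilon_t=p_t(f\ne\nu),\qquad q_t(e)=\mathrm e^{t}p_t(e),\qquad \rho_t(e)=\mathbb E_{p_t}[W\mid e].$$
Let $\kappa=1/(2L)$ and $\beta=\gamma/(1-\gamma)$, so that $\tau\le\beta\le\min(L\tau,L)$. A prime denotes the value after one step.

PROPOSITION 2.

*(i) $W$ is a non-increasing function of $f$, with $0\le W(x)\le L\,p(f\ge f(x))$. Moreover $\mathbb E[W1_{f<r}]\ge p(f<r)$ for every $r$.*

*(ii) If $\varepsilon\le\kappa^2$, then $W\ge1+\kappa/2$ on $\{f<\nu\}$.*

*(iii) A step lowers $\mathbb E[f]$ by at least $\tau\,\mathbb E|f-\nu|/(2L^2)$.*

*(iv) For every cell, $q'(e)=q(e)(1+\beta\rho(e))$. In particular $q_t(e)$ is non-decreasing and at least $1/4$, and a step raises $\log q(e)$ by at most $L\tau\rho(e)$.*

## 3. A FAMILY OF FITNESS FUNCTIONS

We first describe the mechanism informally. Suppose that two improvements $A$ and $B$ are available, but have not been found by time $s$. Each then has probability about $e^{-s}$. At that time a third improvement $C$ takes over. It excludes $A$ and $B$, is better than either, and is worse than the two together. From then on selection rewards $A$ only when $B$ is also present, which has conditional probability about $e^{-s}$, and vice versa. The three parts therefore act as a single improvement that takes time about $e^s$ to find. We iterate this operation.

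### 3.1 Gadgets

Let $\mu$ and $K$ be integers with $1\le K\le\log_{10}\mu$, and put
$$m=\mu^8,\qquad m_i=5^im,\qquad M=e^{\mu^2},\qquad N=3^K,\qquad R=7^K.$$
Note that $N\le\mu^{1/2}$ and $R\le\mu^{0.9}$. In Sections 3 and 4, $\mu$ is sufficiently large in terms of $L$, and implied constants depend only on $L$.

DEFINITION 3. *A* gadget *of type $(0,i)$ is a star with $m_i$ leaves. Its center is its root, is called a* hub*, and has weight 1.*

*For $k\ge1$, a gadget $\Gamma=(A,B,C)$ of type $(k,i)$ consists of two gadgets $A,B$ of type $(k-1,i+1)$ and one gadget $C$ of type $(k-1,i)$. Their roots $a,b,c$ are joined by the edges $ac$ and $bc$. The weights in $A$ and $B$ are doubled and those in $C$ are tripled. The root of $\Gamma$ is $a$.*

*We call $k$ the* level*. The* ports *of $\Gamma$ are $a$ and $b$, and at level 0 the only port is the hub.*

Our tree is the gadget of type $(K,0)$. From now on "gadget" means one that occurs in its construction, so that $k+i\le K$. The tree has depth $2K+1$ and $N$ hubs, whose weights $g_v$ sum to $R$. Its size satisfies $\mu^8\le n\le\mu^{10}$.

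A gadget $\Gamma$ meets the rest of the tree only through its root. Let $\partial\Gamma$ be the set of neighbors of the root outside $\Gamma$. Each of them is the root of a gadget whose level is at least that of $\Gamma$.

Define assignments $y_\Gamma,z_\Gamma$ to the hubs of $\Gamma$ by $y=1$ and $z=0$ at level 0, and
$$y_\Gamma=(y_A,y_B,z_C),\qquad z_\Gamma=(z_A,z_B,y_C).$$
These are the only two assignments in which adjacent hubs differ. The ports equal 1 in $y_\Gamma$ and 0 in $z_\Gamma$.

PROPOSITION 4. *Among the independent sets of hubs of $\Gamma$, $y_\Gamma$ is the unique heaviest and $z_\Gamma$ is the unique second heaviest.*

PROOF. Use the weights that $\Gamma$ has when it is formed. We prove by induction the claim together with the fact that the two weights differ by 1. Level 0 is clear. At higher levels the difference is $2+2-3=1$. If $x_c=0$, the best choice is $y_\Gamma$, and any other choice loses at least 2. If $x_c=1$, then $x_a=x_b=0$, and the unique best choice is $z_\Gamma$. □

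For a hub $v$, let $\bar x_v$ be the average of its leaf variables. Define $\lambda_v=1+8\sum_u\lambda_u$, where $u$ ranges over the hubs that are proper descendants of $v$. With $H=m\,m_K$, the fitness is
$$f(x)=-\sum_{v}g_vx_v+m\sum_{uv}x_ux_v+H\sum_v\lambda_vx_v\bar x_v,\tag{3}$$
where the sums range over hubs and over edges between hubs. Then $f\in V$, and its coefficients are integers. Since $\sum_v\lambda_v=\sum_v9^{\mathrm{depth}(v)}\le243^K$, the coefficients and the range of $f$ are at most $\mu^{20}\le n^3$ in absolute value.

A *violation* is a cell $\{x_u=x_v=1\}$ on any edge of the tree. A point is *feasible* if it lies in no violation. Feasible points have $-R\le f\le0$, and the others have $f\ge m-R$. By Proposition 4, at every minimizer the root of the tree equals 1 and its leaves equal 0.

### 3.2 Time Scales

For $0\le k,i\le K$ define
$$l(0,i)=(4/3)^{m_i},\qquad l(k,i)=\exp\big(l(k-1,i)/2\big),$$
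$$h(0,i)=3^{m_i},\qquad h(k,i)=\exp\big(3n\,h(k-1,i)\big).$$
Clearly $l\le h$. Moreover,
$$8n\,h(k,i)\le l(k',i')\quad\text{if }(k,i)\text{ precedes }(k',i')\text{ lexicographically.}\tag{4}$$
It suffices to check consecutive pairs. For $(0,i),(0,i+1)$, use $(4/3)^5>3$. For $(0,K),(1,0)$, use $m_K\le\mu^9$. The other cases follow by induction on $k$, because $8nh\le l$ implies $8ne^{3nh}\le e^{l/2}$.

We write $l_\Gamma,h_\Gamma$ for the values at the type of $\Gamma$. Put $s_\Gamma=\mu$ at level 0, and $s_\Gamma=h_C$ for $\Gamma=(A,B,C)$. By (4),
$$s_A,s_B,s_C\ \le\ l_C\ \le\ h_C=s_\Gamma\ \le\ l_A=l_B\ \le\ l_\Gamma=e^{l_C/2}.\tag{5}$$
We follow the run up to time $T=l(K,0)$.

## 4. THE LOWER BOUND

Fix any run on the function (3).

### 4.1 Preliminary Estimates

By symmetry, the leaves of a hub $v$ all have the same probability $\pi_v$ of being 1 given $x_v=1$. The following estimates are proved in the appendix.

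PROPOSITION 5.

*(i) For $\mu\le t\le\mu^3$, every hub has $p_t(x_v=1)\le1/\mu$.*

*(ii) For $t\ge\mu$, the infeasible points have total probability at most $1/\mu$, and they satisfy $f>\nu$.*

*(iii) Over the whole run, $\sum\tau\varepsilon\le3\mu$.*

*(iv) Every violation $e$ has $q_t(e)\le M$ at all times.*

*(v) A hub with $m_i$ leaves has $\pi_v\le1/2$ at all times, and $\pi_v\ge1/3$ for $t\le l(0,i)$.*

Let $Y_\Gamma$ be the event that the hubs of $\Gamma$ equal $y_\Gamma$, there is no violation inside $\Gamma$, and all variables in $\partial\Gamma$ are 0. Define $Z_\Gamma$ in the same way with $z_\Gamma$. We call $\Gamma$ *armed* if $p_t(Z_\Gamma)\ge1/4$.

PROPOSITION 6. *Let $\Gamma$ be armed at a time $t\ge\mu$.*

*(i) If $e$ is a cell on hubs of $\Gamma$ that contradicts $z_\Gamma$, then $\rho(e)\le L\,p(Y_\Gamma\mid e)+5L\varepsilon$.*

*(ii) $p(f\ge\nu\mid Y_\Gamma)\le4\varepsilon$.*

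PROOF. Let $r$ be the root of $\Gamma$. Let $Z\supseteq Z_\Gamma$ be the event obtained by dropping the condition on $\partial\Gamma$. On $Z$, the fitness equals a function $\varphi$ of the variables outside $\Gamma$. By Proposition 4, $f<\varphi$ on $Y_\Gamma$, and $f>\varphi$ at the feasible points of $e\setminus Y_\Gamma$.

(i) A point of $e\setminus Y_\Gamma$ with $f\le\nu$ is feasible, so it has $\varphi<\nu$. It also lies in one of the disjoint events
$$e\cap\{x_r=0\},\qquad e\cap\{x_r=1,\ x_{\partial\Gamma}=0\}.$$
By the Markov property, given the first event $\varphi$ has the law of $f$ given $Z$. Given the second, it has the law of $f$ given $Z_\Gamma$. Under both laws $\varphi<\nu$ has probability at most $4\varepsilon$. Hence $p(f\le\nu\mid e)\le p(Y_\Gamma\mid e)+4\varepsilon$. Finally, $W\le L$ everywhere and $W\le L\varepsilon$ on $\{f>\nu\}$.

(ii) Given $Y_\Gamma$, the law of $\varphi$ is that of $f$ given $Z_\Gamma$. So $f<\varphi=\nu$ with probability at least $1-4\varepsilon$. □

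### 4.2 The Induction

We call a time *regular* if the following statements hold at that time and at all earlier ones.

**(I)** If $v$ is a port of $\Gamma$ and $t\le l_\Gamma$, then $q_t(x_v=1)\le M$.

**(II)** If $\Gamma=(A,B,C)$ and $t\ge s_\Gamma$, then each of the cells $\{x_a=x_c=0\}$ and $\{x_b=x_c=0\}$ has probability at most $1/\mu$.

PROPOSITION 7. *Let $t\in[\mu,T]$ be regular.*

*(i) Let $\Gamma=(A,B,C)$ and $t\le l_A$. If $p_t(x_c=1)\le1/2$, then every $\Gamma'\in\{A,B,C\}$ with $s_{\Gamma'}\le t$ is armed. Otherwise $t>l_C$ and $\Gamma$ is armed.*

*(ii) If $\Gamma=(A,B,C)$ and $l_C\le t\le l_\Gamma$, then $p_t(x_a=1\mid x_c=0)$ and $p_t(x_b=1\mid x_c=0)$ are at most $1/l_\Gamma$.*

*(iii) If $v$ is a port of $\Gamma$ and $s_\Gamma\le t\le l_\Gamma$, then $\rho_t(x_v=1)\le L/l_\Gamma+5L\varepsilon_t$.*

*(iv) If $u,v$ are adjacent hubs of $\Gamma$ and $t\ge s_\Gamma$, then $\rho_t(x_u=x_v=0)\le5L\varepsilon_t$.*

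PROOF. If $t\le l_\Gamma$, the root of $\Gamma$ equals 1 with probability at most $1/\mu$. This follows from Proposition 5(i) for $t\le\mu^3$, and from (I) afterwards. Combine this with (II) and Proposition 5(ii). Outside an event of probability $O(N/\mu)\le1/4$, all of the following hold:

- the point is feasible;
- every gadget with $t\le l_\Gamma$ has root 0;
- every gadget with $t\ge s_\Gamma$ has hub assignment $y_\Gamma$ or $z_\Gamma$.

For the last item, note that the gadgets inside $\Gamma$ have no larger value of $s$, so adjacent hubs of $\Gamma$ differ. Call such points *typical*. They show in particular that the whole tree is armed once $t$ reaches its value of $s$.

(i) At typical points $x_a=x_b=0$, and $x_{\partial\Gamma}=0$ by (4). In the first case, the typical points with $x_c=0$ have probability at least $1/4$ and lie in $Z_{\Gamma'}$. In the second case $t>l_C$ by the first sentence of the proof, so $t\ge s_A,s_B,s_C$ by (5). The typical points with $x_c=1$ then have probability at least $1/4$ and lie in $Z_\Gamma$.

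(ii) At the last time not exceeding $l_C$ we have $p(x_c=0)\ge1/2$. Since $q$ is non-decreasing, $q_t(x_c=0)\ge e^{l_C-L}/2$. By (I), both conditional probabilities are at most $2Me^{L-l_C}\le e^{-l_C/2}=1/l_\Gamma$.

(iii) We claim that $\Gamma$ is armed, or is the part $A$ or $B$ of an armed gadget $P$. For the whole tree this was noted above. Otherwise apply (i) to the parent $P$ of $\Gamma$, observing that its second case is impossible when $\Gamma$ is the part $C$.

When $\Gamma$ is the part $A$ or $B$, the assignment $z_P$ extends $z_\Gamma$ and $Y_P\subseteq Y_\Gamma$. So in either case Proposition 6 gives
$$\rho(x_v=1)\le L\,p(Y_\Gamma\mid x_v=1)+5L\varepsilon.$$
At level 0, Proposition 5(v) gives $p(Y_\Gamma\mid x_v=1)\le(2/3)^{m_i}\le1/l_\Gamma$. At higher levels, the Markov property and (ii) give
$$p(Y_\Gamma\mid x_a=1)\le p(x_b=1\mid x_c=0)\le1/l_\Gamma,$$
and likewise with $a$ and $b$ exchanged.

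(iv) Let $\Gamma'$ be the largest gadget containing $\Gamma$ with $s_{\Gamma'}\le t$. If it is the whole tree, it is armed. Otherwise its parent $P$ has $t<s_P$. By (5), part (i) applies to $P$, so $\Gamma'$ or $P$ is armed. The cell $\{x_u=x_v=0\}$ contradicts both assignments $y$ and $z$ of this armed gadget. Proposition 6(i) gives the claim. □

The next proposition shows that $C$ takes over on schedule.

PROPOSITION 8. *Let $\Gamma=(A,B,C)$, and let $t^*$ be the first time that is at least $h_C$. If $t^*\le T$ and all earlier times are regular, then $p_{t^*}(x_c=0)\le1/M$.*

PROOF. We consider the steps that start in $[s_C,h_C)$. Proposition 7(i) applies to all of them. Call a step *quiet* if $\varepsilon\le\kappa^2/8$. By Proposition 5(iii), the other steps have total length $O(\mu)$. Write $\rho_j=\rho(x_c=j)$.

Call a cell *bad* if it is a violation on an edge meeting $C$, or if it sets two adjacent hubs of $C$ to 0. There are at most $2n$ bad cells. Each satisfies
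$$q(e)\le Q:=Me^{s_C}$$
throughout the interval. For violations this is Proposition 5(iv). The other bad cells start the interval with $q\le e^{s_C+L}$, and by Proposition 7(iv) they gain a factor of at most $e^{15L^2\mu}$.

The event $Y_C$ says exactly that $x_c=1$ and no bad cell occurs. A union bound gives
$$p(Y_C\mid x_c=1)\ge1-\frac{2nQ}{q(x_c=1)}.\tag{6}$$
We can also reveal the variables outward from $c$. Every cell has $q\ge1/4$, so each bad cell is avoided with conditional probability at least $1/(5Q)$. For leaf edges, Proposition 5(v) improves this to $1/2$. Thus $p(Y_C\mid x_c=1)\ge\sigma$, where
$$\sigma=2^{-m_i}(5Q)^{-2}\ \text{ if $C$ has type }(0,i),\qquad \sigma=(5Q)^{-n}\ \text{ otherwise.}$$
In a quiet step with $C$ armed, Propositions 2(ii) and 6(ii) give
$$\rho_1\ge(1+\kappa/2)(1-\kappa/8)\,p(Y_C\mid x_c=1).\tag{7}$$

*First phase.* Let $t_1$ be the first time from $s_C$ on at which $q(x_c=1)\ge16nQ/\kappa$. If $p_t(x_c=1)>1/2$, then $t>l_C$, so $q_t(x_c=1)\ge e^{l_C}/2\ge16nQ/\kappa$. Hence $C$ is armed in all our steps before $t_1$. By (7), each quiet one has $\rho_1\ge\sigma$ and raises $\log q(x_c=1)$ by at least $\tau\sigma/(2L)$. Therefore
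$$t_1\le s_C+O(\mu)+O\big(\sigma^{-1}\log(nQ)\big)\le h_C/\mu.$$
To check the last inequality, note that at level 0 the middle expression is $2^{m_i}e^{O(\mu^2)}$, while $h_C=3^{m_i}$. At higher levels it is at most $e^{2ns_C}$, while $h_C=e^{3ns_C}$.

*Second phase.* From $t_1$ on, (6) and the monotonicity of $q$ give $p(Y_C\mid x_c=1)\ge1-\kappa/8$. Consider a quiet step.

- If $p(x_c=1)\le1/2$, then $C$ is armed, and (7) gives $\rho_1\ge1+\kappa/8$.
- Otherwise $\Gamma$ is armed and $t>l_C$. Propositions 6(i) and 7(ii) give $\rho_0\le L/l_\Gamma+5L\varepsilon\le3/4$.

Since 1 is a weighted average of $\rho_0$ and $\rho_1$, both cases give $\rho_1-\rho_0\ge\kappa/8$. The log-odds of $x_c=1$ then increase by
$$\log\frac{1+\beta\rho_1}{1+\beta\rho_0}\ge\frac{\beta(\rho_1-\rho_0)}{1+\beta\rho_1}\ge\frac{\kappa\tau}{16L^2}.$$
Any other step lowers them by at most $L^2\tau$. At $t_1$ they are at least $-t_1$. At $t^*$ they are therefore at least
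$$\frac{\kappa}{16L^2}(h_C-t_1)-t_1-O(\mu)\ge\mu^2=\log M.\qquad□$$

Let $\exp_j$ denote the $j$-fold iterated exponential.

THEOREM 9. *For every $L\ge2$ there is $\mu_0$ such that the following holds for all integers $\mu\ge\mu_0$ and $1\le K\le\log_{10}\mu$. The function (3), which does not depend on $L$, lies in the span of a tree model of depth $2K+1$ on $n\in[\mu^8,\mu^{10}]$ variables. It has integer coefficients and range at most $n^3$. Every run on it, and the flow (2) from the uniform distribution, satisfies*
$$p_t(f=\min f)\le2^{-\sqrt n}\qquad\text{for all }t\le\exp_{K+1}(\mu).$$
*For $\mu=10^K$, this tower has height greater than $\frac1{10}\log_{10}n$.*

PROOF. We show by induction along the run that every time $t\le T$ is regular. For $t\le\mu+L$, (I) holds because $q_t\le e^t\le M$, and (II) is vacuous. Let $t$ be larger, and assume that all earlier times are regular.

For (I), let $v$ be a port of $\Gamma$ and $t\le l_\Gamma$. Consider $\Gamma$ together with the smaller gadgets rooted at $v$. There are at most $K+1$ of these gadgets $\Gamma'$, and by (5) their intervals $[s_{\Gamma'},l_{\Gamma'}]$ cover $[\mu,l_\Gamma]$. The steps starting in one such interval have total length at most $2l_{\Gamma'}$. Propositions 2(iv), 5(iii) and 7(iii) give
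$$\log q_t(x_v=1)\le\mu+L+2L^2(K+1)+15L^2\mu\le\mu^2.$$

For (II), both cells have probability at most $1/M$ at the time $t^*\le t$ of Proposition 8. By Proposition 7(iv), at time $t$ they have probability at most $e^{15L^2\mu}/M\le1/\mu$. This completes the induction.

At every minimizer the root of the tree equals 1 and its $m_K$ leaves equal 0. For $t\le l(0,K)$, this event has probability at most $(2/3)^m$ by Proposition 5(v). For $l(0,K)<t\le T$, it has probability at most $Me^{-t}\le(2/3)^m$ by (I). Since $m\ge n^{4/5}$, we have $(2/3)^m\le2^{-\sqrt n}$.

Finally, $l(0,0)\ge8e^\mu$, and $e^{4u}\ge8e^u$ for $u\ge1$. Hence $T\ge8\exp_{K+1}(\mu)$. □

## 5. AN UPPER BOUND OF TOWER TYPE

We now take an arbitrary tree, and show that lowering the expected value of an integer function by 1 costs about one exponential. The first ingredient bounds the probability of an improvement from below.

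PROPOSITION 10. *Let $f\in V$, $j>\min f$ and $S\ge1$. If $e^tp_t(f\ne j)\le S$ at some time of a run, then $e^tp_t(f<j)\ge(16nS)^{-n}$.*

PROOF. Write $f$ as a sum of terms indexed by the edges, and fix a minimizer $x^*$. Call a vertex $v$ *heavy* if $q_t(x_v=x_v^*)\ge2nS$.

Let $v$ be heavy, and condition on $x_v=x_v^*$. Then $f$ is the sum of the independent contributions of the $\deg v$ branches at $v$, and $f=j$ with probability at least $1-1/(2n)$. The largest atom of a sum of independent variables is at most the largest atom of any summand. So each branch has a *modal value* of probability at least $1-1/(2n)$. By a union bound, with probability at least $1/2$ all branches take their modal values and $f=j$. In particular the modal values at $v$ sum to $j$.

Cut the tree at the heavy vertices. This partitions the edges into $1+\sum_{v\text{ heavy}}(\deg v-1)$ subtrees. For such a subtree $P$, let $E_P$ be the event that $x=x^*$ on $P$ and that every branch leaving $P$ takes its modal value. On $E_P$ the fitness is a constant $f_P$.

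In $\sum_Pf_P$, each modal value at $v$ is counted $\deg v-1$ times. Hence
$$\sum_P(f_P-j)=f(x^*)-j<0,$$
and some $P$ has $f_P<j$. To bound $e^tp_t(E_P)$, start from one edge of $P$, whose cell has $q\ge1/4$. Each further edge of $P$ is attached at a vertex that is not heavy, and contributes a factor of at least $1/(8nS)$. The branches leaving a heavy vertex contribute together at least $1/2$. The product is at least $(16nS)^{-n}$. □

THEOREM 11. *For every $L\ge2$ there is $c_L$ such that the following holds on every tree with $n\ge2$ vertices. Let $f\in V$ be integer-valued, with $D=\max f-\min f\ge1$. Every run, and the flow (2) from the uniform distribution, satisfies*
$$p_t(f=\min f)\ge1/2\qquad\text{for all }t\ge\exp_{D+1}\big(c_L(n+D)\big).$$

PROOF. Put $J=6L^2e^{L^2n}$ and $s_0=De^{c_0n}$, where $c_0$ is large in terms of $L$. Let $j>\min f$ be an integer, let $s\ge s_0$, and write $U_t=\mathbb E_{p_t}[f]-j$. We claim:
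$$\text{if }U_t\le\tfrac12\text{ for all }t\ge s,\text{ then }U_t\le-\tfrac12\text{ for all }t\ge e^{s^2}.\tag{8}$$

Put $\Theta=e^{6ns}$ and $\delta_t=p_t(f\ne j)$. Suppose, for a contradiction, that $U_t>-e^{-2\Theta}$ at all times up to $2\Theta$.

On $[s,2\Theta]$ we have $|U|\le1/2$. Since $\nu$ is an integer, $|\nu-j|\le2|\nu-\mathbb E[f]|$. It follows that $\delta\le\mathbb E|f-j|\le3\,\mathbb E|f-\nu|$. By Proposition 2(iii), a step lowers $U$ by at least $\tau\delta/(6L^2)$. Hence $\sum\tau\delta\le6L^2$ over the steps starting in $[s,\Theta]$.

A step multiplies each of the $n$ factors of $p(x)$ by at least $e^{-L^2\tau}$. So $\delta\ge e^{-L^2n}\delta_t$ on $[t,t+1]$. The steps starting in this interval have total length at least 1, which gives $\delta_t\le J(U_t+e^{-2\Theta})$ for $t\in[s,\Theta]$.

The quantity $X_t=e^tU_t+1$ is positive up to time $2\Theta$, and $e^t\delta_t\le JX_t$ on $[s,\Theta]$. By Proposition 2(i), $\mathbb E[W(f-j)]\le LD\delta^2-p(f<j)$. Equation (1) then yields
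$$X'=X+\beta e^t\,\mathbb E[W(f-j)]\le X\,(1+L^2DJ\,\tau\delta)-\tau e^tp_t(f<j).$$
The product of the factors in parentheses is at most $\exp(6L^4DJ)\le e^s$, and the first value of $X$ is at most $2e^{s+L}$. So on $[s,\Theta]$ both $X_t$ and the sum $\sum\tau e^tp_t(f<j)$ are at most $2e^{2s+L}$.

Proposition 10 now applies with $S=2Je^{2s+L}$, for which $16nS\le e^{3s}$. It gives
$$\Theta-s-L\le S(16nS)^n\le e^{3(n+1)s},$$
which is false.

Thus $U\le-e^{-2\Theta}$ at some time up to $2\Theta$. While $-1/2<U<0$ we have $\mathbb E|f-\nu|\ge|U|$, so a step multiplies $|U|$ by at least $1+\tau/(2L^2)$. Hence $U\le-1/2$ by time $O(\Theta)\le e^{s^2}$. This proves (8).

Apply (8) for $j=\max f,\dots,\min f+1$, with $s_{i+1}=e^{s_i^2}$. For $t\ge s_D$ we obtain $\mathbb E_{p_t}[f]\le\min f+1/2$, so the minimizers have probability at least $1/2$. Since $4s_{i+1}^2\le\exp(4s_i^2)$, we have $s_D\le\exp_D(4s_0^2)$, which gives the stated bound. □

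## 6. DISCUSSION AND FUTURE DIRECTIONS OF RESEARCH

The functions (3) satisfy the hypothesis of [9] exactly. Their relaxation has no stationary point, and the natural gradient of the expected fitness solves them in polynomial time. With rank-based weights, on the same model and from the same initial distribution, no fixed number of exponentials bounds the time. The landscape of the expected fitness therefore cannot by itself give a useful time bound for these rank-based dynamics.

For integer functions of range at most $n^3$ on trees, the worst case lies between towers of height $\Omega(\log n)$ and $O(n^3)$. We have not determined the exact height. Our trees have vertices of large degree, and we leave open whether a path can be as slow.

The results concern infinite populations. They do not cover truncation or deterministic tournament selection with full replacement, that is, with $\gamma=1$. Nor do they cover finite steps in the natural parameters. The construction also relies on conditional probabilities becoming extremely small, which the common practice of keeping them away from 0 and 1 prevents. It would be useful to know which such safeguards give polynomial time on trees.

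## APPENDIX

## A. PROOFS

**Proof of Proposition 2**

The function $G(u)=\int_0^uw-u$ is concave and vanishes at 0 and 1. The bound on $w$ gives $G(1-1/L)\ge1/L-1/(2L)=\kappa$. Hence $G(u)\ge\kappa\min(u,1-u)$.

(i) The first statements hold because $W(x)$ is an average of $w$ over the quantile interval of $f(x)$, on which $1-u\le p(f\ge f(x))$. Also $\mathbb E[W1_{f<r}]-p(f<r)=G(p(f<r))\ge0$.

(ii) We have $\kappa\le G(1-1/L)\le L\varepsilon+\max(w(\varepsilon)-1,0)$ and $L\varepsilon\le\kappa/2$. So $w(\varepsilon)\ge1+\kappa/2$. On $\{f<\nu\}$ we have $W\ge w(\varepsilon)$.

(iii) With $F(r)=p(f\le r)$,
$$\mathbb E[f]-\mathbb E[Wf]=\int G(F(r))\,dr\ge\kappa\int\min(F,1-F)\,dr=\kappa\,\mathbb E|f-\nu|.$$
Apply (1) to $f$, and use $\gamma\ge\tau/L$.

(iv) Apply (1) to the indicator of $e$. □

**Proof of Proposition 5**

By (1), a step changes $\pi_v$ by
$$\pi_v'-\pi_v=\frac{\beta\,\mathbb E[W(\bar x_v-\pi_v)\mid x_v=1]}{1+\beta\rho(x_v=1)}.\tag{9}$$
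Given $x_v=1$, the leaves of $v$ are independent of each other and of the remaining variables, and $f$ increases with $\bar x_v$. So (9) is non-positive, and $\pi_v\le1/2$ at all times. Its absolute value is at most $L^2\tau/\sqrt m$. Since $\sqrt m=\mu^4$, we get $\pi_v\ge1/3$ for $t\le\mu^3$. At these times Chebyshev's inequality gives
$$p(\bar x_v<1/4\mid x_v=1)\le36/m.$$

(i) Let $t\le\mu^3$. Fix a hub $v$ and the values of all variables outside its subtree. Every value of $f$ on $E_1=\{x_v=1,\ \bar x_v\ge1/4\}$ then exceeds every value on $E_0=\{x_v=0\}$ by at least
$$\frac{H\lambda_v}{4}-\frac{H(\lambda_v-1)}{8}-R-Nm\ \ge\ \frac{H\lambda_v}{8}.\tag{10}$$

Let $u$ be the parent of $v$; for the root, omit the conditions on $u$. Given $x_u$, the variables outside the subtree are independent of those inside. Since $W$ is non-increasing in $f$, (10) implies
$$\rho(x_u=j,x_v=1)\le\rho(x_u=j,x_v=0)+36L/m\qquad(j=0,1).$$
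A step thus raises the conditional log-odds of $x_v=1$ by at most $36L^2\tau/m$. Hence $p(x_v=1\mid x_u)\le2/3$ up to time $\mu^3$.

It follows that, given the outside variables, both $E_0$ and $E_1$ have probability at least $p(x_v=1\mid x_u)/2$. By (10),
$$\mathbb E|f-\nu|\ge H\lambda_v\,p(x_v=1)/16.$$
Charging each edge between hubs to its lower endpoint gives $f\le2H\sum_v\lambda_vx_v$. So $\mathbb E[f]\le32N\,\mathbb E|f-\nu|$. In the other direction, $\pi_v\ge1/3$ gives $\mathbb E[f]\ge(H/3-R)\sum_vp(x_v=1)$. By Proposition 2(iii),
$$\sum_vp_t(x_v=1)\le\mathbb E_{p_t}[f]\le n^3\exp\Big(-\frac{t}{64L^2N}\Big).$$
For $t\ge\mu$, the right side is at most $1/\mu$.

(ii) Since $\mathbb E[f]$ is non-increasing, it is at most 1 for all $t\ge\mu$. The function $f+R$ is non-negative, and it is at least $m$ at infeasible points. These therefore have probability at most $(R+1)/m\le1/\mu$. In particular $\nu\le0<m-R$.

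(iii) The steps starting before $\mu$ contribute at most $\mu+L$. As $f$ is integer-valued, $\varepsilon\le\mathbb E|f-\nu|$. By Proposition 2(iii), the later steps contribute at most $2L^2(R+1)\le\mu$.

(iv) For $t\ge\mu$, part (ii) gives $W\le L\varepsilon$ at infeasible points. So $\log q_t(e)\le\mu+L+3L^2\mu\le\mu^2$.

(v) For $t\ge\mu$, the points with $x_v=1$ and $\bar x_v>0$ have $W\le L\varepsilon$. As long as $\pi_v\ge1/3$, the absolute value of (9) is therefore at most
$$L^2\tau\big(\varepsilon/\sqrt m+(2/3)^{m_i}\big).$$
By induction along the run, the total change of $\pi_v$ up to time $l(0,i)$ is $O\big(\mu/\sqrt m+(8/9)^{m_i}\big)<1/6$. □
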